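# Polylogarithmic Linear Swap Regret in Self-Play for Multilinear Symmetric Cone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in general-sum symmetric cone games (SCGs), a class containing normal-form games, quantum games and games on Euclidean balls. We give deterministic uncoupled dynamics for $N$-player SCGs with multilinear utilities bounded by one. When all players follow them for $T$ rounds, a player whose cone has dimension $d$ has regret $\mathcal O(N^2d^2\log^{7/2}T)$ against *all* affine self-maps of their strategy set. Each round takes $\mathrm{poly}(N,d,\log T)$ real-arithmetic operations and spectral decompositions. Empirical play therefore approaches linear correlated equilibrium, and in particular quantum correlated equilibrium, at rate $\tilde{\mathcal O}(1/T)$. The main tool is a data processing inequality, which shows that one multiplicative step makes the gain of every deviation at most a concave quadratic surrogate. We also obtain polylogarithmic regret in self-play of multilinear games on arbitrary convex bodies given by separation oracles, with running time polynomial in $T$. For general polytopes, the previous bound was $\tilde{\mathcal O}(T^{1/3})$.

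## 1 Introduction

A player who receives a recommendation can process it before acting. In a normal-form game they can relabel the action. In a quantum game they can send their register through a channel. In a game on a ball they can rotate, shrink and shift the recommended vector. Each of these deviations is an affine self-map of the strategy set. Learning to be stable against all of them means controlling the *linear swap regret*

$$
\mathrm{Reg}(T)=\max_{M:\Delta\to\Delta\ \text{affine}}\ \sum_{t=1}^T\langle m^t,\,Mx^t-x^t\rangle, \tag{1}
$$

where $x^t\in\Delta$ are the strategies played and $m^t$ are the observed payoff vectors.

Barakat, Lin, Lazarsfeld and Varvitsiotis (2026) placed these three settings in the common framework of symmetric cone games. They proved that optimistic multiplicative weights solves the two-player zero-sum case at rate $\mathcal O(1/T)$, and they named non-zero-sum games and domains beyond symmetric cones as open directions. We ask whether uncoupled learning can reach correlated equilibria at essentially the same rate in both settings.

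Efficient algorithms achieve $\mathcal O(\sqrt T)$ in (1) on general convex sets (Daskalakis et al., 2025; Anagnostides et al., 2026). In self-play, logarithmic bounds are known for simplices (Anagnostides et al., 2022b) and for extensive-form games, while the best bound for general polytopes is $\tilde{\mathcal O}(T^{1/3})$ (Pollatos and Marchesi, 2026). We know of no earlier $o(\sqrt T)$ bound for quantum games or for balls. On the simplex, the analysis plays a fixed point of a slowly changing deviation and shows that the fixed point also changes slowly. That stability property is false already on the disc (Remark 3).

Our method does not need it. The starting point is data processing, which Barakat et al. use to prove strong convexity of the entropy. Suppose that a divergence satisfies $D(Mx,Mz)\le D(x,z)$. Let $x$ maximize $\theta\langle m,x\rangle-D(x,z)$, and call the maximum $V(z)$. Then

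$$
\theta\langle m,Mx-x\rangle\le V(Mz)-V(z).
$$

A small step from an *anchor* $z$ thus moves the whole swap regret problem to the anchor. On a symmetric cone, a suitable step also adds curvature to that problem, so anchors can be chosen with logarithmic regret. The step needs an accurate prediction of $m$, and the anchors may jump arbitrarily. We obtain accurate predictions by fading each anchor smoothly in and out of play.

Our contributions are the following.

- **A curvature inequality.** On every symmetric cone, an explicit rational step bounds the gain of every positive trace-preserving map by a concave quadratic, up to the squared prediction error (Theorem 5).
- **Fast convergence in general-sum SCGs.** For multilinear utilities, and more generally for analytic payoff vectors, self-play has polylogarithmic linear swap regret. For payoff vectors that are only Lipschitz, the bound is $\tilde{\mathcal O}(T^{1/3})$ (Theorem 9).
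- **An extension beyond symmetric cones.** For multilinear utilities or analytic payoff vectors, polylogarithmic regret in self-play holds on all convex bodies, with a worse dependence on the dimension and a larger running time (Theorem 12).

Related work and all proofs are in the appendices.

## 2 Preliminaries: Jordan Algebras, Deviations, and Complex Norms

**Euclidean Jordan algebras.** Let $\mathcal J$ be a Euclidean Jordan algebra with product $\circ$, identity $e$, rank $r$ and dimension $d\ge r$. Its cone of squares $\mathcal K$ is self-dual for $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The generalized simplex is $\Delta=\{x\in\mathcal K:\operatorname{tr}x=1\}$.

We write $\|x\|_1$ and $\|x\|_\infty$ for the sum and the maximum of the absolute eigenvalues. These norms are dual to each other (Gowda, 2019), and

$$
\|a\circ b\|_\infty\le\|a\|_\infty\|b\|_\infty,\qquad \|a\circ x\|_1\le\|a\|_\infty\|x\|_1. \tag{2}
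$$

The first bound follows by applying $4a\circ b=(a+b)^2-(a-b)^2$ to elements of norm one. The second follows by duality.

**Quadratic representation.** Put $P(c)x=2c\circ(c\circ x)-c^2\circ x$. For matrices this is $cxc$. We use the following standard facts (Faraut and Korányi, 1994, Chapters II–III).

- The map $P(c)$ is self-adjoint, $P(c)e=c^2$, and $P(c)\mathcal K\subseteq\mathcal K$.
- If $a$ is invertible, multiplication by $a$ commutes with multiplication by $a^{-1}$, and $P(a)a^{-1}=a$.

**Deviations.** Let $\mathcal M$ be the set of affine self-maps of $\Delta$. They extend to exactly the linear maps of $\mathcal J$ that preserve the trace and send $\mathcal K$ into $\mathcal K$. The adjoint of $M\in\mathcal M$ therefore satisfies $M^*e=e$ and $M^*\mathcal K\subseteq\mathcal K$. On density matrices, $\mathcal M$ contains all quantum channels.

**Complex norms.** We extend a real norm to the complexified space by
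$$\|v\|=\inf\Big\{\sum_k|\alpha_k|\,\|v_k\| : v=\sum_k\alpha_kv_k,\ \alpha_k\in\mathbb C,\ v_k\text{ real}\Big\}.$$
This agrees with the original norm on real vectors. It also preserves every bound on a multilinear map, including (2).

## 3 Linear Swap Regret in Symmetric Cone Games

An SCG has $N$ players with generalized simplices $\Delta_i\subset\mathcal J_i$, where $d_i=\dim\mathcal J_i$. Each utility $u_i$ on $\mathcal X=\prod_i\Delta_i$ is concave and differentiable in $x_i$. In round $t$, player $i$ plays $x_i^t$ and observes only $m_i^t=m_i(x^t)$, where $m_i=\nabla_{x_i}u_i$. We write $\mathrm{Reg}_i$ for that player's regret (1).

A distribution on $\mathcal X$ is an *$\varepsilon$-linear correlated equilibrium* if
$$\mathbb E[u_i(Mx_i,x_{-i})-u_i(x)]\le\varepsilon$$
for every player $i$ and every affine self-map $M$ of $\Delta_i$. By concavity, the uniform distribution on $x^1,\dots,x^T$ has this property with $\varepsilon=\max_i\mathrm{Reg}_i(T)/T$.

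We consider two levels of regularity, both described by a number $\delta\in(0,1]$ known to the players.

**Assumption 1 (Lipschitz payoff vectors).** For all $i$ and all $x,x'\in\mathcal X$, we have $\|m_i(x)\|_\infty\le1$ and
$$
\|m_i(x)-m_i(x')\|_\infty\le\delta^{-1}\max_j\|x_j-x'_j\|_1. \tag{3}
$$

Up to normalization, this is the assumption of Barakat et al.

**Assumption 2 (Analytic payoff vectors).** Assumption 1 holds. In addition, each $m_i$ extends holomorphically to the complex points at distance less than $\delta$ from $\mathcal X$ in the norm $\max_j\|x_j\|_1$. On this set it satisfies (3) and $\|m_i\|_\infty\le2$.

**Example (Multilinear and quantum games).** Suppose that each $u_i$ is multilinear and $|u_i|\le1$ on $\mathcal X$. The unit ball of $\|\cdot\|_1$ is the convex hull of $\pm\Delta$, so $m_i$ is an $(N-1)$-linear map of norm at most one. Take $\delta=1/(2N)$. On the complex neighborhood, $\|m_i\|_\infty\le(1+\delta)^{N-1}\le2$, and the Lipschitz constant is at most $2N$. Hence Assumption 2 holds. This covers normal-form games, quantum games, and multi-affine games on balls.

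**Remark 3 (Fixed points are unstable).** On the unit disc in $\mathbb C$, let
$$M_s(y)=(1-\epsilon+\mathrm is\sqrt\epsilon)\,y+\epsilon/4,\qquad 0<\epsilon\le1/4.$$
This is a self-map of the disc whenever $|s|\le1$. Consequently, for $0\le s\le1$, the map $M_s$ lies between $(1-s)M_0$ and $(1+s)M_0$ in the order of positive maps. Its fixed point is $1/(4-4\mathrm is/\sqrt\epsilon)$. A relative perturbation of size $s=\sqrt\epsilon$ therefore moves the fixed point by a constant. On a simplex of fixed dimension, the Markov chain tree theorem rules this out.

## 4 Optimistic Tilted Cross-Fading

We describe one player and omit the player index. The parameters are a horizon $T\ge2$, a step size $0<\theta\le1/20$, an order $n\ge0$, and a probability vector $(\omega_0,\dots,\omega_{W-1})$.

**Predictor.** Let $s_j=1+9j^2$ for $0\le j\le n$, and set $m^t=0$ for $t\le0$. We predict by Lagrange extrapolation:

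$$
\tilde m^t=\sum_{j=0}^n\beta_j\,m^{t-s_j},\qquad \beta_j=\prod_{k\ne j}\frac{s_k}{s_k-s_j}. \tag{4}
$$

For $n=0$ this is the usual optimistic prediction $m^{t-1}$. The quadratic spacing ensures $\sum_j|\beta_j|\le2$ for every $n$ (Lemma 13). In particular, $\|\tilde m^t\|_\infty\le2$.

**Tilt.** For $z\in\Delta$, $\|h\|_\infty\le2$ and $\|m\|_\infty\le1$, define

$$
c(h)=(e-\theta h)^{-1},\qquad
\tau(z,h)=\frac{P(c(h))z}{\langle c(h)^2,z\rangle}\in\Delta,\qquad
v(z,h,m)=\frac{c(m)-e}{\theta\,\langle c(h)^2,z\rangle}. \tag{5}
$$

On the ordinary simplex, $\tau$ multiplies coordinate $j$ by $(1-\theta h_j)^{-2}$ and renormalizes. The vector $v$ is the modified payoff that will be charged to the anchor $z$.

**Anchor learner.** Give the $d^2$-dimensional space of linear maps on $\mathcal J$ the Hilbert–Schmidt inner product. Define $v\otimes z$ by $\langle A,v\otimes z\rangle=\langle v,Az\rangle$, and let $\mathcal B=\{v:\|v\|_\infty\le2\}$.

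The learner stores a linear map $S$, initially zero, and an operator $H$ on the space of linear maps, initially the identity. One step is as follows.

1. Set $A=H^{-1}S$. Find $z\in\Delta$ and $p\in\mathcal B$ such that
$$\max_{v\in\mathcal B}\langle v,Az\rangle\le\min_{x\in\Delta}\langle p,Ax\rangle+1/T.$$
Choose $q\in\arg\max_{x\in\Delta}\langle p,x\rangle$, and output $z$.
2. On receiving feedback $v\in\mathcal B$, set $g=v\otimes z-p\otimes q$. Update $S\leftarrow S+g$ and $H\leftarrow H+gg^{\top}$.

The minimax theorem guarantees that the pair $(z,p)$ exists.

> **Optimistic Tilted Cross-Fading (OTCF).** Keep $W$ independent anchor learners, and set $z^b=e/r$ for $b\le0$. In round $t$:
>
> 1. Obtain an anchor $z^t$ from learner $t\bmod W$.
> 2. Play $\displaystyle x^t=\sum_{k=0}^{W-1}\omega_k\,\tau(z^{t-k},\tilde m^t)$ and observe $m^t$.
> 3. If $b=t-W+1\ge1$, give learner $b\bmod W$ the feedback $\displaystyle v^b=\sum_{k=0}^{W-1}\omega_k\,v(z^b,\tilde m^{b+k},m^{b+k})$.

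Each anchor stays in play for $W$ rounds. Its learner receives feedback before it is asked for another anchor.

Under Assumption 2 we use the parameters

$$
\begin{gathered}
\theta=\delta/64,\qquad n=\lceil\log_2T\rceil,\qquad \Lambda=1+9n^2,\qquad \sigma=\lceil2\Lambda/\theta\rceil,\\
D=\sigma\lceil\sqrt n\rceil,\qquad W=2D+1,\qquad \omega_k\propto \exp\big(-(k-D)^2/\sigma^2\big).
\end{gathered}\tag{6}
$$

These give $W=\mathcal O(\delta^{-1}\log^{5/2}T)$.

**Remark 4 (Computation).** We count real-arithmetic operations and spectral decompositions. Step 1 of the learner amounts to minimizing $2\|Az\|_1$ over $\Delta$ and maximizing $\lambda_{\min}(A^*p)$ over $\mathcal B$, each to accuracy $1/(2T)$. Since $\|A\|_{\rm HS}\le4\sqrt r\,T$, the ellipsoid method solves both problems in $\mathrm{poly}(d,\log T)$ operations (Grötschel et al., 1988). With (6), a round therefore costs $\mathrm{poly}(d,1/\delta,\log T)$. The algorithm never optimizes over $\mathcal M$ or tests membership in it.

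## 5 Regret Analysis and Convergence Guarantees

### 5.1 Individual Regret Bound and Curvature from Data Processing

Write
$$\psi(y)=y-\theta y^2/4,\qquad R=d^2\big(3+\ln(1+16T)\big).$$
The first result is the step that relies on the Jordan structure.

**Theorem 5 (Curvature inequality).** Let $0<\theta\le1/20$, $z\in\Delta$, $\|m\|_\infty\le1$ and $\|h\|_\infty\le2$. Then $v=v(z,h,m)$ belongs to $\mathcal B$, and every $M\in\mathcal M$ satisfies

$$
\langle m,(M-I)\tau(z,h)\rangle\le\psi\big(\langle v,(M-I)z\rangle\big)+6\theta\|m-h\|_\infty^2 .
$$

The proof rests on the inequality
$$\langle a,Mz\rangle+\langle a^{-1},MP(y)z\rangle\ge2\langle y,z\rangle\qquad(a\in\operatorname{int}\mathcal K,\ y\in\mathcal J).$$
For matrices, this is a form of data processing for the fidelity (Alberti, 1983) and of Choi's (1974) inequality for the inverse. We prove it directly in every Euclidean Jordan algebra, including the exceptional one.

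The quadratic term in $\psi$ allows the anchors to have logarithmic regret.

**Proposition 6.** Suppose that an anchor learner outputs $z^1,\dots,z^k$, with $k\le T$, and receives arbitrary feedback $v^1,\dots,v^k\in\mathcal B$. Then every $M\in\mathcal M$ satisfies
$$\sum_{j=1}^k\psi\big(\langle v^j,(M-I)z^j\rangle\big)\le R/\theta.$$

Together, these two statements give a guarantee against arbitrary opponents.

**Theorem 7 (Individual regret).** For any payoff vectors with $\|m^s\|_\infty\le1$ and any $t\le T$, OTCF satisfies

$$
\mathrm{Reg}(t)\le W\Big(\frac R\theta+4\Big)+6\theta\sum_{s=1}^t\|m^s-\tilde m^s\|_\infty^2 .
$$

### 5.2 Predictability of Self-Play

The usual analysis of optimism cancels the prediction errors against a negative movement term (Syrgkanis et al., 2015). Theorem 7 has no such term, so we bound the errors directly.

**Theorem 8 (Predictability).** Let Assumption 2 hold. Suppose that every player follows step 2 of OTCF with parameters (6), using an arbitrary sequence of anchors. Then, for $1\le t\le T$,

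$$
\max_i\|m_i^t-\tilde m_i^t\|_\infty\le15\cdot2^{-t/\Lambda}+\frac{22}{\delta T}.
$$

The proof compares the play with an ideal trajectory on which every prediction is exact. The Gaussian weights make this trajectory holomorphic in time, whatever the anchors are. Extrapolation is therefore very accurate on it, and a contraction argument keeps the actual play close to it.

### 5.3 Application to General-Sum Symmetric Cone Games

**Theorem 9 (Main result).** Suppose that all players of an SCG run OTCF. The following bounds hold for every player $i$ and every $t\le T$, with absolute implied constants.

(a) Under Assumption 2, with parameters (6),
$$\mathrm{Reg}_i(t)=\mathcal O\big(\delta^{-2}d_i^2\log^{7/2}T\big).$$
For multilinear utilities bounded by one, this is $\mathcal O(N^2d_i^2\log^{7/2}T)$.

(b) Under Assumption 1, with $\theta=\delta/64$, $n=0$, $W=\lceil T^{1/3}\rceil$ and uniform weights,
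$$\mathrm{Reg}_i(t)=\mathcal O\big(\delta^{-1}d_i^2\,T^{1/3}\log T\big).$$

**Corollary 10.** Under Assumption 2, self-play of OTCF produces an $\varepsilon$-linear correlated equilibrium in $T=\tilde{\mathcal O}(\delta^{-2}\max_id_i^2/\varepsilon)$ rounds. In a quantum game with utilities bounded by one, the state
$$\frac1T\sum_{t=1}^Tx_1^t\otimes\dots\otimes x_N^t$$
is then an $\varepsilon$-quantum correlated equilibrium. That is, no player gains more than $\varepsilon$ by applying a channel to their own register.

**Remark 11 (Unknown horizon and adversarial opponents).** Regret (1) is subadditive over time intervals. If all players restart with successive horizons $2^{2^k}$, the bound in Theorem 9(a) holds at every time $t\ge2$ with $\log t$ in place of $\log T$.

A player can also check the bound of Theorem 8 on their own observations. If it fails, they can restart with $W=1$, $n=0$ and $\theta=\min\{1/20,\sqrt{R/T}\}$. By Theorem 7, their additional regret against any opponents is $\mathcal O(R+\sqrt{RT})$.

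## 6 Beyond Symmetric Cones

Now let each strategy set $\Delta_i$ be a convex body in $\mathbb R^{d_i-1}$, given by a separation oracle. Assume that it contains the unit ball and lies in the concentric ball of radius $\kappa_i$. Identify it with $\{1\}\times\Delta_i\subset\mathbb R^{d_i}$.

Put $\|m\|_\infty=\max_{x\in\Delta_i}|\langle m,x\rangle|$, and let $\|\cdot\|_1$ be the dual norm. Assumptions 1 and 2 keep their meaning. Multilinear utilities bounded by one again satisfy Assumption 2 with $\delta=1/(2N)$.

**Theorem 12.** Under Assumption 2, there are deterministic uncoupled dynamics whose self-play satisfies

$$
\mathrm{Reg}_i(t)=\mathcal O\big(\delta^{-2}d_i^4\,\log(\kappa_iT)\log^{5/2}T\big)\qquad\text{for all } i\text{ and all } t\le T.
$$

Player $i$ uses $\mathrm{poly}(d_i,1/\delta,T,\log\kappa_i)$ real-arithmetic operations and oracle calls.

For a polytope given by rational inequalities, $\log\kappa_i$ is polynomial in the description length after an affine change of coordinates within its affine hull. For multilinear games, Theorem 12 therefore replaces the factor $T^{1/3}$ of Pollatos and Marchesi (2026) by a polylogarithm.

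The predictor and the cross-fading are unchanged. Since there is no Jordan product, an anchor is now a probability distribution, and its covariance defines the tilt. We choose the distribution so that its first two moments are nearly invariant under a random deviation. The curvature then comes from the Dirichlet form of the resulting Markov chain.

## 7 Conclusion

In general-sum games with multilinear utilities or analytic payoff vectors, uncoupled learning reaches linear correlated equilibria at rate $\tilde{\mathcal O}(1/T)$ on every finite-dimensional convex body. On symmetric cones, it does so with an explicit tilt and a per-round cost polylogarithmic in $T$.

Three questions remain. Our bound for merely Lipschitz payoff vectors is still polynomial in $T$. Our per-round cost on general bodies is also polynomial in $T$. Finally, we have not optimized the powers of $d$ and $\log T$, and the known $\mathcal O(\log T)$ bounds for normal-form and extensive-form games have a better dependence on the horizon.

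## Appendix A Related Work

**Swap regret.** The fixed-point approach is developed by Blum and Mansour (2007) and Gordon et al. (2008). Its accelerated versions for normal-form games use the Markov chain tree theorem (Chen and Peng, 2020; Anagnostides et al., 2022a,b). The closest result to ours is that of Pollatos and Marchesi (2026), whose exponent for general polytopes coincides with the one in Theorem 9(b).

**Efficient learning on convex sets.** Daskalakis et al. (2025) minimize linear swap regret by refining an outer approximation of the deviation set, an idea we use in Appendix D. They also compute linear correlated equilibria by a centralized algorithm, whereas our results concern learning dynamics. Farina and Perdomo (2026) give another approach through multicalibration.

Step 1 of our anchor learner is the response-based step of Bernstein and Shimkin (2015), which Anagnostides et al. (2026) applied to swap regret. We run it in the metric of the second-order perceptron (Cesa-Bianchi et al., 2005). The potential in Appendix D adapts the method of inscribed ellipsoids (Tarasov et al., 1988).

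**Prediction in games.** Daskalakis et al. (2021) introduced high-order smoothness of self-play as a tool for external regret. Liu et al. (2026) and Abbadi et al. (2026) use higher-order predictors to obtain constant external regret. Our ideal trajectory solves a contraction equation of the kind used in clairvoyant learning (Piliouras et al., 2022). Interleaving independent learners is the standard method for delayed feedback (Weinberger and Ordentlich, 2002).

**Quantum games.** Lin et al. (2024) connect quantum equilibrium notions with no-regret learning. Sarkar (2026) studies adversarial regret against quantum channels. Our deviation class contains all channels, and our fast rates concern self-play.

## Appendix B Estimates for Section 4

**Lemma 13.** We have $\sum_j\beta_jf(s_j)=f(0)$ for every polynomial $f$ of degree at most $n$. Moreover, $\sum_j|\beta_j|\le2$.

*Proof.* The first claim is Lagrange's formula. Next,
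$$\beta_0=\prod_{k=1}^n\Big(1+\frac1{9k^2}\Big)\le \exp(\pi^2/54).$$
For $j\ge1$ we have $\prod_{0\le k\le n,\,k\ne j}|k^2-j^2|=(n-j)!\,(n+j)!/2$. Therefore
$$
|\beta_j|=\frac{2\beta_0}{s_j}\cdot\frac{n!^2}{(n-j)!\,(n+j)!}\le\frac{2\beta_0}{9j^2}.
$$
Summing gives $\sum_j|\beta_j|\le \exp(\pi^2/54)(1+\pi^2/27)<2$. ∎

**Lemma 14.** Let $z\in\Delta$. The maps $c$ and $\tau(z,\cdot)$ are holomorphic near the closed complex ball $\|h\|_\infty\le2$. On this ball,
$$
\|c(h)-c(h')\|_\infty\le\tfrac54\theta\|h-h'\|_\infty,
$$
$$
\|\tau(z,h)\|_1\le2,\qquad \|\tau(z,h)-\tau(z,h')\|_1\le15\theta\|h-h'\|_\infty .
$$

*Proof.* Write $c(h)=e+y$, where $y=\sum_{k\ge1}\theta^kh^k$. By (2), we have $\|y\|_\infty\le1/9$ and
$$\|h^k-h'^k\|_\infty\le k2^{k-1}\|h-h'\|_\infty.$$
Hence $c$ has Lipschitz constant at most $\theta/(1-2\theta)^2\le5\theta/4$.

Let $Y=P(c(h))z=z+2y\circ z+P(y)z$. By (2),
$$\|P(y)z-P(y')z\|_1\le3(\|y\|_\infty+\|y'\|_\infty)\|y-y'\|_\infty.$$
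Thus $Y$ has Lipschitz constant $8/3$ in $y$, and $10\theta/3$ in $h$. In particular $\|Y-z\|_1\le1/3$, so $\|Y\|_1\le4/3$ and $|\operatorname{tr}Y|\ge2/3$.

It follows that $\tau=Y/\operatorname{tr}Y$ is holomorphic and has norm at most $2$. Finally,
$$
\Big\|\frac Y{\operatorname{tr}Y}-\frac{Y'}{\operatorname{tr}Y'}\Big\|_1\le\Big(\frac32+3\Big)\|Y-Y'\|_1\le15\theta\|h-h'\|_\infty .\qquad∎
$$

## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 5

Write $a=c(m)$, $c=c(h)$, $Z=\langle c^2,z\rangle$ and $Q=M-I$. Then
$$Z\ge(1+2\theta)^{-2}\ge1/1.21,\qquad \|a-e\|_\infty\le\theta/(1-\theta).$$
These bounds give $\|v\|_\infty\le2$.

**Step 1: data processing.** Let $a=\sum_j\lambda_jq_j$ be a spectral decomposition, in which every $\lambda_j$ is positive. The elements $f_j=M^*q_j$ belong to $\mathcal K$ and sum to $e$.

For any $y,f\in\mathcal J$ we have $P(\lambda e-y)f=\lambda^2f-2\lambda\,y\circ f+P(y)f$. Consequently,
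$$
M^*a-2y+P(y)M^*(a^{-1})=\sum_j\lambda_j^{-1}P(\lambda_je-y)f_j\ \in\ \mathcal K. \tag{7}
$$

Multiplication by $a$ commutes with multiplication by $a^{-1}$, so expanding $P(y-a)$ gives
$$a-2y+P(y)a^{-1}=P(y-a)a^{-1}.$$
Since $a^{-1}=e-\theta m\preceq(1+\theta)e$, this element is at most $(1+\theta)(y-a)^2$ in the order of $\mathcal K$.

Substitute $M^*a=a+Q^*a$ and $M^*(a^{-1})=a^{-1}-\theta Q^*m$ into (7), and pair with $z$. We obtain
$$
\theta\langle m,QP(y)z\rangle\le\langle a,Qz\rangle+(1+\theta)\|y-a\|_\infty^2\qquad\text{for all }y\in\mathcal J. \tag{8}
$$

**Step 2: curvature by rescaling.** Put
$$L=\langle a,Qz\rangle=\langle a-e,Qz\rangle,\qquad G=\langle m,Q\tau(z,h)\rangle.$$
Then $|L|\le2\theta/(1-\theta)<1/9$. For $s<1$, apply (8) with $y=c/(1-s)$ and multiply by $(1-s)^2$:
$$
\begin{aligned}
\theta ZG&\le(1-s)^2L+(1+\theta)\|c-a+sa\|_\infty^2\\
&\le L-2sL+3s^2+3\|c-a\|_\infty^2 .
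\end{aligned}
$$
The second line uses $L+2(1+\theta)/(1-\theta)^2\le3$.

Choose $s=L/3$ and put $\ell=\langle v,Qz\rangle=L/(\theta Z)$. This yields
$$
G\le\ell-\frac{\theta Z}3\,\ell^2+\frac{3\|c-a\|_\infty^2}{\theta Z}.
$$
We have $Z/3\ge1/4$. By Lemma 14, the last term is at most $6\theta\|m-h\|_\infty^2$. ∎

### C.2 Proof of Proposition 6

Let $V=\langle S,H^{-1}S\rangle$. In one step, put $\alpha=\langle g,H^{-1}S\rangle$ and $\nu=\langle g,H^{-1}g\rangle$. The choice of $(z,p)$ gives
$$\alpha=\langle v,Az\rangle-\langle p,Aq\rangle\le1/T.$$

By the Sherman–Morrison formula, the update multiplies $\det H$ by $1+\nu$ and changes $V$ by
$$
2\alpha+\nu-\frac{(\alpha+\nu)^2}{1+\nu}=\frac{2\alpha+\nu-\alpha^2}{1+\nu}\le\frac2T+\ln(1+\nu).
$$
Also $\|g\|_{\rm HS}^2\le16r$. After at most $T$ steps, the arithmetic–geometric mean inequality therefore gives
$$V\le2+\ln\det H\le2+d^2\ln(1+16T).$$

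Fix $M\in\mathcal M$ and let $Q=M-I$. Put $\ell_j=\langle v^j,Qz^j\rangle$ and $y_j=\langle Q,g^j\rangle$. Because $q^j$ maximizes $\langle p^j,\cdot\rangle$ on $\Delta$, we have $\langle p^j,Qq^j\rangle\le0$. Hence $\ell_j\le y_j\le8$.

The function $\psi$ is increasing on $(-\infty,2/\theta]$. It follows that
$$
\sum_j\psi(\ell_j)\le\sum_j\psi(y_j)=\langle Q,S\rangle-\frac\theta4\langle Q,HQ\rangle+\frac\theta4\|Q\|_{\rm HS}^2\le\frac V\theta+\frac\theta4\|Q\|_{\rm HS}^2 .
$$

Every Euclidean unit vector $x$ satisfies $\|Qx\|_1\le2\|x\|_1\le2\sqrt r$. Thus $\|Q\|_{\rm HS}^2\le4rd\le4d^2$, and the sum is at most $R/\theta$. ∎

### C.3 Proof of Theorem 7

Fix $M\in\mathcal M$ and let $Q=M-I$. By linearity,
$$
\sum_{s=1}^t\langle m^s,Qx^s\rangle=\sum_b\ \sum_{k:\,1\le b+k\le t}\omega_k\langle m^{b+k},Q\tau(z^b,\tilde m^{b+k})\rangle .
$$
At most $2W$ anchors have a window $[b,b+W-1]$ that meets $[1,t]$ without lying inside it. Each of them contributes at most $2$.

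For an anchor whose window lies inside $[1,t]$, Theorem 5 and the concavity of $\psi$ bound the inner sum by
$$
\psi\big(\langle v^b,Qz^b\rangle\big)+6\theta\sum_k\omega_k\|m^{b+k}-\tilde m^{b+k}\|_\infty^2 .
$$
Apply Proposition 6 separately to each residue class of $b$ modulo $W$. Each round's prediction error appears with total weight at most one, which proves the bound. ∎

### C.4 Proof of Theorem 8

Fix the realized anchors and extend them arbitrarily to all $b\in\mathbb Z$. For tuples indexed by the players, write $\|h\|=\max_i\|h_i\|_\infty$. Let $\mathfrak B$ be the complex ball $\|h\|\le2$. Define
$$
\gamma(\zeta)=\frac{\exp(-\zeta^2/\sigma^2)}{\sum_{k\in\mathbb Z}\exp(-k^2/\sigma^2)},\qquad
X_i(\zeta,h)=\sum_{b\in\mathbb Z}\gamma(\zeta-b-D)\,\tau(z_i^b,h_i).
$$
The series converges locally uniformly in $\zeta\in\mathbb C$, and uniformly in $h\in\mathfrak B$.

**Step 1: the weights.** For complex $s$ with $|s|\le\theta\sigma$,
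$$
|\gamma(k+s)-\gamma(k)|\le\gamma(k)\big(\exp(\theta(2|k|/\sigma+1))-1\big)\le\theta\gamma(k)\exp(2|k|/\sigma+1).
$$
Since $\sigma$ is an integer, completing the square gives $\sum_k\gamma(k)\exp(\pm2k/\sigma)=\exp(1)$. Hence
$$
\sum_k|\gamma(k+s)-\gamma(k)|\le2\exp(2)\,\theta\le15\theta. \tag{9}
$$

The inequality $(D+j)^2\ge D^2+j^2$ for $j\ge0$ also gives
$$\sum_{|k|>D}\gamma(k)\le \exp(-D^2/\sigma^2)\le1/T.$$
Truncating and renormalizing the weights therefore changes them by at most $2/T$ in $\ell_1$. Thus
$$
\|x_i^t-X_i(t,\tilde m^t)\|_1\le2/T\qquad(1\le t\le T). \tag{10}
$$

**Step 2: the ideal trajectory.** Let $\Omega$ be the union of the open discs of radius $2\Lambda\le\theta\sigma$ centered at the integers. Let $|\zeta-t|<2\Lambda$ with $t\in\mathbb Z$, and let $h\in\mathfrak B$. By (9) and Lemma 14,
$$\|X_i(\zeta,h)-X_i(t,0)\|_1\le30\theta+30\theta<\delta.$$
Since $X_i(t,0)\in\Delta_i$, Assumption 2 allows us to define
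$$F(\zeta,h)=\big(m_i(X(\zeta,h))\big)_i\in\mathfrak B.$$
Its Lipschitz constant in $h$ is at most $15\theta/\delta\le1/4$.

Let $\bar m(\zeta)$ be the unique fixed point of $F(\zeta,\cdot)$. The iterates started from zero are holomorphic in $\zeta$ and converge uniformly. Thus $\bar m$ is holomorphic on $\Omega$, and $\|\bar m\|\le2$.

By Cauchy's estimates, the $k$th Taylor coefficient of $\bar m$ at an integer $t$ has norm at most $2(2\Lambda)^{-k}$. The Taylor polynomial of degree $n$ is exact at $t$, and its error on $[t-\Lambda,t]$ is at most $2\cdot2^{-n}$. Lemma 13 now gives
$$
\Big\|\bar m(t)-\sum_j\beta_j\bar m(t-s_j)\Big\|\le4/T. \tag{11}
$$

**Step 3: tracking.** Put
$$\epsilon_t=\|m^t-\bar m(t)\|,\qquad \epsilon_t^*=\max_{1\le k\le\Lambda}\epsilon_{t-k}.$$
By (11) and Lemma 13,
$$
\|\tilde m^t-\bar m(t)\|\le2\epsilon_t^*+4/T. \tag{12}
$$
For $1\le t\le T$, combine (3), (10), (12) and the contraction property:
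$$
\epsilon_t\le\frac2{\delta T}+\frac14\|\tilde m^t-\bar m(t)\|\le\frac12\epsilon_t^*+\frac3{\delta T}.
$$
For $t\le0$ we have $\epsilon_t\le2$. Induction therefore gives
$$\epsilon_t\le3\cdot2^{-t/\Lambda}+\frac6{\delta T}\qquad\text{for all }t\le T.$$
Substituting this into (12) and adding $\epsilon_t$ proves the theorem. ∎

This proof uses only two properties of the tilt: it sends real $h$ to strategies, and it satisfies the conclusions of Lemma 14 for $\tau$.

### C.5 Proofs of Theorem 9 and Corollary 10

**(a)** Theorem 8 bounds the sum of squared prediction errors by $\mathcal O(\Lambda+\delta^{-2})$. Substitute this into Theorem 7, together with
$$W=\mathcal O(\delta^{-1}\log^{5/2}T),\qquad R/\theta=\mathcal O(\delta^{-1}d_i^2\log T).$$

**(b)** Here $\tilde m^t=m^{t-1}$. Put $\xi_t=\max_i\|m_i^t-m_i^{t-1}\|_\infty$, so that $\xi_1\le1$. Between consecutive rounds, one anchor of weight $1/W$ is replaced and the prediction changes. For $t\ge2$, Lemma 14 therefore gives
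$$\|x_i^t-x_i^{t-1}\|_1\le2/W+15\theta\xi_{t-1}.$$
By (3), $\xi_t\le2/(\delta W)+\xi_{t-1}/4$. Hence $\xi_t\le4^{1-t}+3/(\delta W)$. Theorem 7 now yields
$$\mathrm{Reg}_i(t)=\mathcal O\big(\delta^{-1}(Wd_i^2\log T+T/W^2)\big),$$
and $W=\lceil T^{1/3}\rceil$ gives the claim.

**Corollary 10.** The first statement follows from (a) and the concavity of the utilities. In a quantum game, applying a channel $M$ to register $i$ of the averaged state replaces each $x_i^t$ by $Mx_i^t$. The resulting gain is at most $\mathrm{Reg}_i(T)/T$. ∎

## Appendix D Proof of Theorem 12

We omit the player index and regard payoff vectors as affine functions on $\Delta$.

The affine maps of $\mathbb R^{d-1}$ form a Euclidean space of dimension $p=d(d-1)$, with their coefficients as coordinates. In this space, $\mathcal M$ is convex. It contains the ball of radius $1/(2\kappa)$ about zero and lies in the cube $[-2\kappa,2\kappa]^p$.

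### D.1 The dynamics

An anchor is a finitely supported distribution $\pi$ on $\Delta$. Write $\hat h=h-\mathbb E_\pi h$ and define
$$
\tau(\pi,h)=\mathbb E_{a\sim\pi}\big[(1+\theta\hat h(a))\,a\big].
$$
For real $h$ with $\|h\|_\infty\le2$, this is a point of $\Delta$. The map is affine in $h$ with Lipschitz constant $2\theta$, so it satisfies the conclusions of Lemma 14 for $\tau$.

Run OTCF with this tilt and with parameters (6). For $b\le0$, let $\pi^b$ be the point mass at zero. Theorem 8 applies without change. The feedback for anchor $b$ is now the affine function
$$
G_b(M)=\sum_k\omega_k\big\langle m^{b+k},(M-I)\tau(\pi^b,\tilde m^{b+k})\big\rangle .
$$

Each learner stores the sum $S$ of its feedback functions and a polytope $\mathcal P\supseteq\mathcal M$, initially the cube. Put
$$\eta=\frac\theta{48p},\qquad \epsilon=\frac1{400T}.$$
For an ellipsoid $E\subseteq\mathcal P$, define
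$$
f(E)=\eta\,S(\text{center of }E)+\ln\operatorname{vol}E,
$$
where the unit ball has volume one. Let $f^*$ be the maximum of $f$. The learner produces an anchor as follows.

1. Find an ellipsoid $E_0\subseteq\mathcal P$ with $f(E_0)\ge f^*-\epsilon$. Let $M_1,\dots,M_{2p}$ be the points obtained by adding to its center plus or minus half of each semi-axis.
2. Let $\pi_0$ be the point mass at zero. For $s=0,\dots,T-1$, test whether $M_ja\in\Delta$ for every $j$ and every atom $a$ of $\pi_s$.
   - If a test fails, the oracle gives an inequality $\langle y,x\rangle\le\beta$ that is valid on $\Delta$ and violated by $M_ja$. Add the *cut* $\langle y,Ma\rangle\le\beta$ to $\mathcal P$, and return to step 1. This cut is valid on $\mathcal M$.
   - Otherwise, form the law of $M_Ja$, where $a\sim\pi_s$ and $J$ is an independent uniform index. By Carathéodory's theorem, it can be reweighted onto at most $d^2+1$ of its atoms without changing its first two moments. Call the result $\pi_{s+1}$.
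3. Output $\pi=\frac1T\sum_{s<T}\pi_s$.

For $a\sim\pi$ and an independent uniform $J$, both $a$ and $M_Ja$ lie in $\Delta$. By telescoping, every polynomial $\phi$ of degree at most two satisfies
$$
\mathbb E[\phi(M_Ja)-\phi(a)]=\frac{\mathbb E_{\pi_T}\phi-\mathbb E_{\pi_0}\phi}{T}. \tag{13}
$$

### D.2 Curvature

Fix $\|m\|_\infty\le1$ and $\|h\|_\infty\le2$. Put
$$Y=m(M_Ja)-m(a),\qquad \Gamma=\mathbb EY^2.$$
By (13), $\mathbb EY\le2/T$. Apply (13) also to $\hat m^2$, using the identity
$$2\hat m(a)Y=\hat m(M_Ja)^2-\hat m(a)^2-Y^2.$$
This gives $\mathbb E[\hat m(a)Y]\le2/T-\Gamma/2$.

Let $g_j=\langle m,(M_j-I)\tau(\pi,h)\rangle$. Since $|\hat h-\hat m|\le2\|h-m\|_\infty$ on $\Delta$,
$$
\begin{aligned}
\mathbb Eg_J=\mathbb E[(1+\theta\hat h(a))Y]
&\le\frac3T-\frac{\theta\Gamma}2+2\theta\|h-m\|_\infty\sqrt\Gamma\\
&\le\frac3T-\frac{\theta\Gamma}4+4\theta\|h-m\|_\infty^2 .
\end{aligned}
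$$
By Cauchy–Schwarz, $\mathbb Eg_J^2\le(1+4\theta)^2\Gamma\le2\Gamma$. Averaging over the window of anchor $b$ and using the convexity of the square, we obtain
$$
\mathbb E\,G_b(M_J)+\frac\theta8\,\mathbb E\,G_b(M_J)^2\le\frac3T+4\theta\,\mathcal E_b, \tag{14}
$$
where $\mathcal E_b=\sum_k\omega_k\|m^{b+k}-\tilde m^{b+k}\|_\infty^2$.

### D.3 Stability of the ellipsoid

Choose affine coordinates in which $E_0$ is the unit ball and its semi-axes are the coordinate vectors. Write any ellipsoid as $E=v+BE_0$, with $B$ symmetric positive definite. Put
$$\rho(E)=\max\{|v|,\|B-I\|_{\rm op}\},$$
where $|\cdot|$ is the Euclidean norm. The pairs $(v,B)$ with $E\subseteq\mathcal P$ form a convex set. On this set, $f$ is an affine function of $v$ plus $\ln\det B$, so it is concave.

**Lemma 15.** Let $E\subseteq\mathcal P$ and $\rho=\rho(E)$. Then
$$
f(E)-f(E_0)\le\begin{cases}2\epsilon-\rho^2/6,&\rho\le1/4,\\-\rho/50,&\rho>1/4.\end{cases}
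$$

*Proof.* Suppose first that $\rho\le1/4$. We exhibit two ellipsoids in $\mathcal P$ centered at $v/2$.

The first has matrix $(I+B)/2$ and is feasible by convexity. Let $b_j\le5/4$ be the eigenvalues of $B$. The value of this ellipsoid exceeds $\frac12(f(E_0)+f(E))$ by
$$
\frac12\sum_j\ln\Big(1+\frac{(b_j-1)^2}{4b_j}\Big)\ge\frac12\ln\Big(1+\frac{\|B-I\|_{\rm op}^2}5\Big).
$$

The second has matrix $(B+vv^\top/4)^{1/2}$. To check feasibility, let $\langle y,\cdot\rangle\le\beta$ be valid on $\mathcal P$. Then $\beta\ge|y|$ and $\beta-\langle y,v\rangle\ge|By|$. Hence $\beta-\frac12\langle y,v\rangle\ge0$, and
$$
\big(\beta-\tfrac12\langle y,v\rangle\big)^2=\beta(\beta-\langle y,v\rangle)+\tfrac14\langle y,v\rangle^2\ge\langle y,(B+vv^\top/4)y\rangle .
$$
The value of this ellipsoid exceeds $\frac12(f(E_0)+f(E))$ by
$$\tfrac12\ln\big(1+\langle v,B^{-1}v\rangle/4\big)\ge\tfrac12\ln\big(1+|v|^2/5\big).$$

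Both values are at most $f(E_0)+\epsilon$. Therefore
$$f(E)-f(E_0)\le2\epsilon-\ln(1+\rho^2/5)\le2\epsilon-\rho^2/6.$$

If $\rho>1/4$, apply this bound to the point a fraction $1/(4\rho)$ of the way from $(0,I)$ to $(v,B)$. Concavity gives
$$f(E)-f(E_0)\le4\rho\,(2\epsilon-1/96)\le-\rho/50.\qquad∎$$

### D.4 Regret and running time

**Cuts.** An ellipsoid with $\rho\le1/4$ contains the ball of radius $1/2$ about the origin, so it contains every $M_j$. A cut excludes some $M_j$, and hence every such ellipsoid. By Lemma 15, each cut decreases $f^*$ by at least $1/200$.

**Feedback.** The value of $G_b$ at the center of $E_0$ is $\mathbb E\,G_b(M_J)$. Let $g$ be the norm of the gradient of $G_b$ in the coordinates above. Each partial derivative is the difference of the values at two opposite points $M_j$, so
$$g^2\le4p\,\mathbb E\,G_b(M_J)^2.$$
Since each $M_j$ maps the support of $\pi^b$ into $\Delta$, we have $|G_b(M_j)|\le2$. It follows that $\eta g\le\theta/12\le1/50$.

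We also have $\eta g\rho-\rho^2/6\le\frac32\eta^2g^2$ for every $\rho$. By Lemma 15, adding $G_b$ to $S$ increases $f^*$ by at most
$$
\begin{aligned}
2\epsilon+\eta\,\mathbb E\,G_b(M_J)+\tfrac32\eta^2g^2
&\le2\epsilon+\eta\Big(\mathbb E\,G_b(M_J)+\frac\theta8\,\mathbb E\,G_b(M_J)^2\Big)\\
&\le2\epsilon+\eta\Big(\frac3T+4\theta\mathcal E_b\Big),
\end{aligned}\tag{15}
$$
where the last step is (14).

Initially $f^*=p\ln(2\kappa)$. After at most $T$ updates, therefore,
$$
f^*\le p\ln(2\kappa)+1+4\eta\theta\sum_b\mathcal E_b, \tag{16}
$$
where the sum runs over this learner's completed anchors.

**Regret.** For $M\in\mathcal M$, the ball of radius $1/(2\kappa T)$ centered at $(1-1/T)M$, in the original coordinates, lies in $\mathcal M$. Since $S$ is affine and $|S|\le2T$ on $\mathcal M$,
$$
f^*\ge\eta\,(S(M)-4)-p\ln(2\kappa T). \tag{17}
$$

Combine (16) and (17), sum over the $W$ learners, and bound the incomplete windows as in Appendix C.3. We obtain
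$$
\mathrm{Reg}(t)\le W\Big(8+\frac{1+p\ln(4\kappa^2T)}\eta\Big)+4\theta\sum_{s=1}^t\|m^s-\tilde m^s\|_\infty^2 .
$$
Theorem 8 and the parameter values now give the stated regret bound.

**Running time.** Taking $M=I$ in (17) bounds $f^*$ from below at all times. By (15), each feedback increases $f^*$ by $\mathcal O(1)$. Each learner therefore makes $\mathcal O(T+p\log(\kappa T))$ cuts in total.

Step 1 is a convex log-determinant program with polynomially many second-order cone constraints. Its feasible region has inner and outer radii with polynomially bounded logarithms, because $\mathcal P$ lies between the fixed ball and the cube. The ellipsoid method solves it to accuracy $\epsilon$ in polynomially many operations. Steps 2 and 3 require polynomially many oracle calls and Gaussian eliminations. This proves Theorem 12. ∎
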